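\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}

\newcommand{\X}{\mathsf{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\gs}{\gamma_\star}
\newcommand{\vs}{v_\star}
\newcommand{\ns}{n_\star}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Exit times of the Wang-Landau algorithm: finite energy landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Wang-Landau algorithm at low temperature on an arbitrary finite energy landscape, with one stratum per state and step sizes $\gs n^{-\alpha}$, $\gs>0$, $\alpha\in(0,1]$. We compute all hitting times to first order (on the logarithmic scale if $\alpha=1$) in terms of the order in which the states are discovered, and we find the limit law of this order when the energies are distinct. We also obtain the limit law of the exit time from a well, with explicit constants. For $\alpha<1$ it is of Gumbel type. For $\alpha=1$, starting from the bottom of a well without secondary minima, it is a Weibull law except for finitely many values of $\gs$.
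\end{abstract}

\section{Introduction}

The Wang-Landau algorithm~\cite{WL} is an adaptive importance sampling method for multimodal distributions. The state space is divided into strata, and a Metropolis chain is run against a bias which increases on a stratum each time this stratum is visited. The chain is thereby pushed out of the regions in which it would otherwise stay trapped. The time needed to leave such a region is a natural measure of the efficiency of the method.

Convergence at fixed temperature is proved in~\cite{conv,SHUS}, and in~\cite{partial} for related methods. Exit times were analyzed by Fort, Jourdain, Kuhn, Leli\`evre and Stoltz~\cite{FJKLS} for a chain with three states, the middle one having relative weight $\eps$, and step sizes $\gs n^{-\alpha}$. Their Proposition~3.2 states that the crossing time is equivalent in probability to $((1-\alpha)|\ln\eps|/\gs)^{1/(1-\alpha)}$ if $\alpha\in(1/2,1)$, or if $\alpha=1/2$ and $\gs<1$, and that it is of order $\eps^{-1/(1+\gs)}$ if $\alpha=1$. In their simulations on a two-dimensional potential, the power law persists for $\alpha<1/2$. However, its prefactor, as well as the exponential rate for $\alpha=1$, depends on the number of strata, which a three-state model cannot explain. The later efficiency studies in~\cite{SHUS,partial} are numerical. The Kramers law of~\cite{CDMTT} concerns diffusions interacting with their own law, and its authors cite the three-state chain as the only exit time analysis of an adaptive algorithm known to them. We are not aware of sharp asymptotics for a larger model.

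The purpose of this work is to treat every finite landscape, for all $\alpha\in(0,1]$ and $\gs>0$. As in~\cite[Proposition~3.2]{FJKLS}, each state is a stratum and the landscape is fixed while the temperature goes to zero. Strata with internal barriers are not covered. There are two main results.
\begin{itemize}
\item Theorem~\ref{th:hit} gives all hitting times to first order (their logarithms if $\alpha=1$) by an explicit recursion along the order of discovery of the states. When the energies are distinct, it also gives the limit law of this order. The relevant quantities are the volumes of the wells, not only their depths, and the limits may be random.
\item Theorem~\ref{th:law} gives the limit law of the exit time from a well. For $\alpha<1$ the well and the starting point in it are arbitrary. For $\alpha=1$ the well has no secondary minimum and the chain starts at its bottom. The theorem also applies to the crossing time of the three-state chain, for which~\cite{FJKLS} gives no fluctuation result.
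\end{itemize}

Several ideas come from earlier work. The picture of a bias which fills wells, in a time governed by their volume, is the usual heuristic for metadynamics~\cite{LP,Laio}. Survival probabilities are derived from a time-dependent Kramers rate in~\cite{KTR}, under a quasi-adiabatic assumption. Wells, communication heights and conductances are standard tools for non-adaptive metastable chains~\cite{FW,BdH}, and our order of discovery is analogous to the invasion order of~\cite{NS}. The main technical step here is a pathwise comparison between the amounts of bias received by two states (Lemma~\ref{lem:balance}). It follows from counting the crossings of a cut, and it replaces any adiabatic assumption.

\medskip

Section~\ref{sec:model} introduces the model and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} contains examples and a comparison with the simulations of~\cite{FJKLS}. The proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:later} deals with the later crossings of the three-state chain.

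\section{Description of the landscape and of the algorithm}\label{sec:model}

\subsection{Notation}

Let $\X$ be a set with $d\ge2$ elements, $Q$ a symmetric irreducible stochastic matrix on $\X$, and $U:\X\to\mathbb R$ an energy. The target distribution is proportional to $\e^{-\beta U}$, and all limits are taken as $\beta\to\infty$. Distinct states $x,y$ are neighbors if $Q(x,y)>0$. Paths and connectedness refer to this graph. We write $\osc U=\max U-\min U$.

The \emph{communication height} $\Phi(x,y)$ is the minimum, over all paths from $x$ to $y$, of the maximum of $U$ along the path, endpoints included. It is symmetric, $\Phi(x,x)=U(x)$, and
\begin{equation}\label{eq:ultra}
\Phi(x,z)\le\Phi(x,y)\vee\Phi(y,z).
\end{equation}
For a nonempty set $B$, put $\Phi(x,B)=\min_{b\in B}\Phi(x,b)$. A \emph{well} is a connected component of a set $\{U<H\}$, $H\in\mathbb R$. If $W$ is a well and $z\notin W$ has a neighbor in $W$, then $U(z)>\max_WU$.

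\subsection{The Wang-Landau dynamics}

Fix $\gs>0$ and $\alpha\in(0,1]$, and let $\gamma_n=\gs n^{-\alpha}$. Start from $X_0=x_0$ with weights $\tilde\theta_0\equiv1$. Define $E_n$ and the \emph{biased energy} $h_n$ by
\[
E_n(x)=\e^{\beta h_n(x)}=\e^{\beta U(x)}\tilde\theta_n(x).
\]
Given the past, $X_{n+1}$ has law $P_n(X_n,\cdot)$, where $P_n$ is the Metropolis kernel
\begin{equation}\label{eq:kernel}
P_n(x,y)=Q(x,y)\,\frac{E_n(x)}{E_n(x)\vee E_n(y)},\qquad y\ne x .
\end{equation}
The weights then become
\begin{equation}\label{eq:update}
\tilde\theta_{n+1}(x)=\tilde\theta_n(x)\big(1+\gamma_{n+1}\un_{\{X_{n+1}=x\}}\big).
\end{equation}
This is the algorithm of~\cite{FJKLS}, written with unnormalized weights. We set
\[
R_n=\{X_0,\dots,X_n\},\qquad T_B=\inf\{n\ge0:X_n\in B\}.
\]

For $h\ge U$, let $\vol(h)=\sum_x(h(x)-U(x))$. The volume deposited by time $n$ is deterministic:
\[
v_n:=\vol(h_n)=\beta^{-1}\ln\Xi_n,\qquad \Xi_n=\prod_{k=1}^n(1+\gamma_k).
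\]
Comparison with an integral and Stirling's formula give, as $n\to\infty$,
\begin{equation}\label{eq:Xi}
\ln\Xi_n\sim\frac{\gs}{1-\alpha}\,n^{1-\alpha}\quad(\alpha<1),\qquad
\Xi_n\sim\frac{n^{\gs}}{\Gamma(1+\gs)}\quad(\alpha=1).
\end{equation}
The two regimes are treated together by setting
\[
\kappa=0\ \text{ if }\alpha<1,\qquad \kappa=1/\gs\ \text{ if }\alpha=1 .
\]
As long as $v_n$ is bounded, $n=\e^{\beta(\kappa v_n+o(1))}$ for $n\geq1$. Thus $\kappa v_n$ should be read as the height of the barriers that thermal noise can cross by time $n$.

\section{Analytical results for a finite landscape}\label{sec:results}

\subsection{First-order behavior of the hitting times}

Let $h\ge U$, $R\subset\X$ and $H\in\mathbb R$. The equation
\begin{equation}\label{eq:fill}
v=\vol(h)+\sum_{x\in R}\big(H-\kappa v-h(x)\big)_+
\end{equation}
has a unique solution $v$, since its right-hand side is continuous and non-increasing in $v$. Let $\mathcal F_{R,H}(h)$ be the function equal to $h\vee(H-\kappa v)$ on $R$ and to $h$ elsewhere. Its volume is $v$. In words, $R$ is filled from below until the height $H$ is within reach of the noise.

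\begin{prop}\label{prop:fill}
Let $A>0$. There are events $\Omega_\beta$ with $\PP(\Omega_\beta)\to1$ and numbers $\eta_\beta\to0$ such that the following holds on $\Omega_\beta$. For every integer $\sigma\geq0$ with $v_\sigma\le A$ and every nonempty set $B$ with $\X\setminus R_\sigma\subset B\subset\X\setminus\{X_\sigma\}$, the time $\tau=\inf\{n>\sigma:X_n\in B\}$ is finite and
\[
\big\|h_\tau-\mathcal F_{R_\sigma,\Phi(X_\sigma,B)}(h_\sigma)\big\|_\infty\le\eta_\beta .
\]
\end{prop}

Let $\xi_0=x_0,\xi_1,\dots,\xi_{d-1}$ be the states in the order of their first visits, and let $\tau_k=T_{\{\xi_k\}}$. (The proof below shows that all states are visited with probability tending to one.) Starting from $h^{(0)}=U$, define
\[
D_k=\{\xi_0,\dots,\xi_k\},\quad H_k=\Phi(\xi_k,\X\setminus D_k),\quad h^{(k+1)}=\mathcal F_{D_k,H_k}(h^{(k)}),\quad V_k=\vol(h^{(k)}).
\]
These are functions of the order $(\xi_k)$ which do not involve $\beta$.

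\begin{theo}\label{th:hit}
Let $\X$, $Q$, $U$ and $x_0$ be as in Section~\ref{sec:model}, $\alpha\in(0,1]$ and $\gs>0$.
\begin{enumerate}[(i)]
\item For $1\le k\le d-1$, $v_{\tau_k}-V_k\to0$ in probability. Hence, in probability,
\[
\frac{\tau_k}{\beta^{1/(1-\alpha)}}-\Big(\frac{(1-\alpha)V_k}{\gs}\Big)^{1/(1-\alpha)}\to0\quad(\alpha<1),\qquad
\frac{\ln\tau_k}{\beta}-\frac{V_k}{\gs}\to0\quad(\alpha=1).
\]
\item If $\alpha<1$, then for every nonempty $B\subset\X$,
\[
\frac{\gs\,T_B^{1-\alpha}}{(1-\alpha)\beta}-\sum_{x\in R_{T_B}}\big(\Phi(x,B)-U(x)\big)\to0\quad\text{in probability.}
\]
\item If $U$ is injective, then $(\xi_0,\dots,\xi_{d-1})$ converges in law to the sequence generated by the following rule. Given $\xi_0,\dots,\xi_k$, let $s$ be the state with $U(s)=H_k$. If $s\notin D_k$, then $\xi_{k+1}=s$. Otherwise $\xi_{k+1}$ is chosen among the states $y\notin D_k$ with $U(y)<U(s)$, with probabilities proportional to $Q(s,y)$.
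\end{enumerate}
\end{theo}

For distinct energies, (i) and (iii) together give the joint limit law of all the rescaled hitting times, including the cover time $\tau_{d-1}$.

\subsection{Limit law of the exit time from a well}

Fix a nonempty set $B\subset\X\setminus\{x_0\}$, and put $H=\Phi(x_0,B)$ and $W=\{x:\Phi(x_0,x)<H\}$. We use two assumptions, the second one only for $\alpha=1$.
\begin{enumerate}
\item[\textbf{A1}] $H>U(x_0)$, and $U\ge H$ outside $W\cup B$.
\item[\textbf{A2}] $\Phi(x_0,x)=U(x)$ for all $x\in W$.
\end{enumerate}
Assumption A1 always holds if $B$ is the complement of a well containing $x_0$. This well is then $W$, and $T_B$ is its exit time. The assumption also allows $B$ to lie beyond the saddles of $W$. Assumption A2 says that the nonempty sublevel sets of $U$ in $W$ are connected and contain $x_0$.

Define $\vs>0$ and the level $\ell$ by
\begin{equation}\label{eq:vstar}
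\vs=\sum_{x\in W}\big(H-\kappa\vs-U(x)\big)_+,\qquad \ell=H-\kappa\vs .
\end{equation}
Let $p\ge1$ be the number of states of $W$ with $U<\ell$, and $r$ the number with $U=\ell$. If $\alpha<1$, then $\vs=\sum_W(H-U)$, $p=|W|$ and $r=0$. Finally, let $K$ be the conductance
\begin{equation}\label{eq:K}
K=\min\Big\{\frac12\sum_{x,y:\ U(x)\vee U(y)\le H}Q(x,y)\big(u(x)-u(y)\big)^2\ :\ u=0\text{ on }W,\ u=1\text{ on }B\Big\}.
\end{equation}
It is positive because $W$ is connected to $B$ in $\{U\le H\}$.

\begin{theo}\label{th:law}
Assume A1 and let $\gs>0$.
\begin{enumerate}[(i)]
\item Let $\alpha\in(0,1)$, $\ns=\min\{n:\Xi_n\ge\e^{\beta\vs}\}$ and $g=\gamma_{\ns}$. For every $s\in\mathbb R$,
\[
\PP\Big(T_B>\ns+\frac pg(\ln g+s)\Big)\to\exp(-K\e^s).
\]
\item Let $\alpha=1$ and assume also A2. Define $\psi(t)\ge0$ and $G(t)$ for $t\ge0$ by
\[
\psi(t)^p\big(1+\psi(t)\big)^r=\frac{t^{\gs}}{\Gamma(1+\gs)},\qquad
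G(t)=\frac1{\gs}\Big(t\psi(t)-\int_0^t\psi(s)\,ds\Big).
\]
Then $\PP(T_B>t\,\e^{\beta\vs/\gs})\to\e^{-KG(t)}$ for every $t>0$. If $r=0$, this reads
\[
\PP\big(T_B>t\,\e^{\beta\vs/\gs}\big)\to\exp\Big(-\frac{K\,t^{1+\gs/p}}{(p+\gs)\,\Gamma(1+\gs)^{1/p}}\Big).
\]
\end{enumerate}
\end{theo}

In case (i), $\ns\sim((1-\alpha)\beta\vs/\gs)^{1/(1-\alpha)}$, and the fluctuations are of order $1/g\asymp\beta^{\alpha/(1-\alpha)}$. In case (ii), $\ell$ is strictly increasing in $\gs$, so that $r=0$ for all but finitely many values of $\gs$.

\section{Illustrations}\label{sec:examples}

\subsection{The three-state chain}

The model of~\cite{FJKLS} is $\X=\{1,2,3\}$, $U=(0,1,0)$, $Q(1,2)=Q(2,3)=1/3$, $Q(1,3)=0$ and $\eps=\e^{-\beta}$. Its crossing time $T_{1\to3}$ corresponds to $x_0=1$ and $B=\{3\}$. Both assumptions hold, with $W=\{1\}$, $p=1$, $r=0$ and $K=1/6$. For $\alpha\in(0,1)$ and $\ns=\min\{n:\eps\,\Xi_n\ge1\}$, we obtain
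\[
\PP\big(\gamma_{\ns}(T_{1\to3}-\ns)-\ln\gamma_{\ns}>s\big)\to\exp(-\e^s/6),
\]
and for $\alpha=1$,
\[
\PP\big(\eps^{1/(1+\gs)}T_{1\to3}>t\big)\to\exp\Big(-\frac{t^{1+\gs}}{6\,\Gamma(2+\gs)}\Big).
\]
These limits imply~\cite[Proposition~3.2]{FJKLS}. They also cover the cases $\alpha<1/2$, and $\alpha=1/2$ with $\gs\ge1$, which are excluded there.

\subsection{Dependence on the number of strata}

Let $\alpha=1$, assume A1 and A2, and let $\mu_0=H-U(x_0)$ be the depth of the well. The rate $a=\vs/\gs$ of the exit time solves
\begin{equation}\label{eq:rate}
\gs\,a=\sum_{x\in W}\big(H-a-U(x)\big)_+ .
\end{equation}
Therefore $\mu_0/(1+\gs)\le a<\mu_0$, and the three-state value $\mu_0/(1+\gs)$ is attained if and only if $p=1$.

If $U$ discretizes a one-dimensional profile with mesh $\Delta x$, the sum in~\eqref{eq:rate} is close to $1/\Delta x$ times an integral. The rate then depends on $(\gs,\Delta x)$ essentially through the product $\gs\Delta x$. The rates measured in~\cite[Tables~1 and~2]{FJKLS} behave in this way:
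\begin{center}
\begin{tabular}{|c|cc|cc|}
\hline
$(\gs,\Delta x)$ & $(8,0.025)$ & $(2,0.1)$ & $(8,0.05)$ & $(4,0.1)$\\
$\gs\Delta x$ & 0.2 & 0.2 & 0.4 & 0.4\\
\hline
measured rate & 1.47 & 1.51 & 1.21 & 1.25\\
\hline
\end{tabular}
\end{center}
This is only a consistency check, since the simulated model is continuous and is not covered by our theorems.

\subsection{A landscape with a random limit}

Consider a star whose center $s$ has energy $1$ and whose leaves $x_0,y,b$ have energies $0$, $c\in(0,1)$ and $-1$. Suppose that $Q(s,y)=Q(s,b)$. By Theorem~\ref{th:hit}, $y$ is discovered before $b$ with probability tending to $1/2$. For $\alpha<1$, the limit of $v_{T_{\{b\}}}$ is accordingly $1$ or $2-c$. For $\alpha=1$, the limit of $\beta^{-1}\ln T_{\{b\}}$ takes, with equal probabilities, the values
\[
\frac1{1+\gs}\qquad\text{and}\qquad\frac1{1+\gs}\Big(1+\Big(\frac{\gs}{1+\gs}-c\Big)_+\Big).
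\]

\section{Proofs of the results stated in Section~\ref{sec:results}}\label{sec:proofs}

We cut time into windows during which the bias hardly changes. On an event of high probability, the numbers of jumps in each window are close to their compensators, and most of the argument is deterministic on this event. The three lemmas used along the way are proved in Section~\ref{sec:tech}.

\subsection{Time windows and pathwise estimates}

Fix $A>0$ and let $\beta$ be large. Set
\[
\delta=\beta^{-\alpha/5},\qquad n_0=\lceil\beta\rceil,\qquad n_{j+1}=n_j+\lceil\delta/\gamma_{n_j}\rceil .
\]
Let $N$ be the first $n_j$ such that $v_{n_j}\ge A+d\osc U+1$. The constants $C,c>0$ and the bounds implied by $O(\cdot)$ and $o(\cdot)$ are deterministic and uniform over the times up to $N$.

We have $v_{n_0}=o(1)$ and $\gamma_{n_0}\le\gs\delta^5$. Since $n\gamma_n\ge\gs$, we also have $n_{j+1}/n_j=1+O(\delta)$. In a window $[n_j,n_{j+1}]$, the step size and each $E_n(x)$ thus vary by a factor $1+O(\delta)$, and $\ln\Xi_n$ increases by $\delta(1+O(\delta))$. In particular, $h_n$ and $v_n$ vary by $o(1)$ in each window and in $[0,n_0]$. There are $O(\beta/\delta)=O(\beta^{6/5})$ windows before $N$, so summing an estimate over them costs only a factor $\e^{o(\beta)}$. By~\eqref{eq:Xi},
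\begin{equation}\label{eq:gamma}
\gamma_n=\e^{-\beta(\kappa v_n+o(1))},\qquad 1\le n\le N .
\end{equation}

A \emph{slot} is a pair $(m,n)$ with $m=n_j\le n\le n_{j+1}\le N$ for some $j$. For a slot and neighbors $x,y$, write
\[
\Delta(x)=E_n(x)-E_m(x),\quad J(x,y)=\sum_{k=m}^{n-1}\un_{\{X_k=x,\,X_{k+1}=y\}},\quad \widehat J(x,y)=\sum_{k=m}^{n-1}\un_{\{X_k=x\}}P_k(x,y).
\]
Note that $0\le\Delta(x)\le C\delta E_m(x)$. Let $\Omega_\beta$ be the event on which
\begin{enumerate}[\quad(a)]
\item $U(X_n)$ is non-increasing on $[0,n_0]$;
\item $|J(x,y)-\widehat J(x,y)|\le\delta\widehat J(x,y)+\delta^{-2}$ for all slots and all neighbors $x,y$;
\item $J(x,y)\ge1$ implies $\widehat J(x,y)\ge\beta^{-2}$, for all slots and all neighbors $x,y$.
\end{enumerate}
Denote by $\Phi_n$ the communication height of the biased energy $h_n$.

\begin{lemma}\label{lem:balance}
We have $\PP(\Omega_\beta)\to1$. On $\Omega_\beta$, for every slot $(m,n)$ and all $x,y\in\X$,
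\begin{equation}\label{eq:balance}
\Delta(x)\le(1+C\delta)\,\Delta(y)+C\delta^{-3}\gamma_m\,\e^{\beta\Phi_m(x,y)} .
\end{equation}
\end{lemma}

The next lemma says that the bias creates no new barrier, that a well is filled before it is left, and that only the lowest visited states receive a significant amount of bias.

\begin{lemma}\label{lem:flood}
On $\Omega_\beta$, the following holds for all times up to $N$.
\begin{enumerate}[(i)]
\item For all $x,y$, $\ h_n(x)\le\Phi_n(x,y)\le\Phi(x,y)\vee h_n(y)+o(1)$.
\item If $W'$ is a well, $X_k\in W'$ and $X_{k+1}\notin W'$, then $W'\subset R_k$, and $h_k+\kappa v_k\ge U(X_{k+1})-o(1)$ on $W'$.
\item If $y\in R_n$, then $\Phi(y,X_n)\le h_n(y)+\kappa v_n+o(1)$.
\item If $(m,n)$ is a slot and $y\in R_m$, then $\Delta(x)\le\e^{\beta(h_m(y)+o(1))}$ for all $x$. If $\sigma\le n$ and $y\in R_\sigma$, then $h_n(x)\le h_\sigma(x)\vee h_n(y)+o(1)$ for all $x$.
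\end{enumerate}
\end{lemma}

If $B$ is nonempty and disjoint from $R_\sigma$, the well $\{y:\Phi(X_\sigma,y)\le\Phi(X_\sigma,B)\}$ meets $B$. By (ii), it cannot be left after time $\sigma$ until $B$ has been visited. Hence, on $\Omega_\beta$,
\begin{equation}\label{eq:ceiling}
U(X_n)\le\Phi(X_\sigma,B)\qquad\text{for }\sigma\le n\le T_B\wedge N .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:fill}}

We work on $\Omega_\beta$, and write $R=R_\sigma$, $H=\Phi(X_\sigma,B)$ and $n=\tau\wedge N$. Outside $R$, at most one update takes place between $\sigma$ and $n$, so that $h_n=h_\sigma+o(1)$ there.

\emph{Upper bound.} We claim that
\begin{equation}\label{eq:upper}
h_n\le h_\sigma\vee(H-\kappa v_n)+o(1)\quad\text{on }R .
\end{equation}
Fix $\eta>0$. If $v_n-v_\sigma\le2\eta$, then $h_n\le h_\sigma+2\eta$. Otherwise, choose $k=n_j\in(\sigma,n)$ with $v_k=v_n-\eta+o(1)$. Some $z\in R$ satisfies
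\begin{equation}\label{eq:gain}
h_n(z)\ge h_k(z)+\eta/(2d).
\end{equation}
Let $b\in B$ be such that $\Phi(X_\sigma,b)=H$. In every slot $(m,m')$ with $k\le m\le m'<n$, we have $\Delta(b)=0$ and $h_m(b)=h_\sigma(b)$. We apply Lemma~\ref{lem:flood}(i) at time $m$ and at time $\sigma$, and then~\eqref{eq:ultra} and Lemma~\ref{lem:flood}(iii):
\[
\Phi_m(z,b)\le\Phi(z,b)\vee h_\sigma(b)+o(1)\le\Phi(z,b)\vee h_\sigma(z)+o(1)\le H\vee\big(h_\sigma(z)+\kappa v_\sigma\big)+o(1).
\]
By~\eqref{eq:balance} and~\eqref{eq:gamma}, $\Delta(z)\le\exp\big(\beta[(H-\kappa v_k)\vee h_\sigma(z)+o(1)]\big)$ in these slots. Summing over the windows gives $h_n(z)\le h_k(z)\vee(H-\kappa v_k)+o(1)$. In view of~\eqref{eq:gain}, this forces
\[
h_n(z)\le H-\kappa v_n+\kappa\eta+o(1).
\]
Lemma~\ref{lem:flood}(iv) with $y=z$ now yields~\eqref{eq:upper} with an additional error $\kappa\eta$. The errors are uniform and $\eta$ is arbitrary, so~\eqref{eq:upper} holds. It implies $v_n\le A+d\osc U+o(1)<v_N$. Therefore $n=\tau<N$.

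\emph{Lower bound.} For $y\in R$, \eqref{eq:ultra} and Lemma~\ref{lem:flood}(iii) give
\[
H\le\Phi(X_\sigma,X_\tau)\le\Phi(y,X_\sigma)\vee\Phi(y,X_\tau)\le h_\tau(y)+\kappa v_\tau+o(1).
\]

\emph{Conclusion.} We have shown that $h_\tau=h_\sigma\vee(H-\kappa v_\tau)+o(1)$ on $R$. Summing over the states, we see that $v_\tau$ solves~\eqref{eq:fill} with $h=h_\sigma$, up to $o(1)$. The difference between the two sides of~\eqref{eq:fill} has slope at least one in $v$. So $v_\tau$ is within $o(1)$ of the exact solution, and the proposition follows. \qed

\subsection{Proof of Theorem~\ref{th:hit}}

(i) By the same slope argument, $\mathcal F_{R,H}$ is Lipschitz in the supremum norm. Moreover $V_{k+1}\le V_k+d\osc U$. Take $A=d^2\osc U+1$ and apply Proposition~\ref{prop:fill} successively with $\sigma=\tau_k$ and $B=\X\setminus D_k$. By induction, on $\Omega_\beta$, all the $\tau_k$ are smaller than $N$ and $h_{\tau_k}=h^{(k)}+o(1)$. We conclude with~\eqref{eq:Xi}.

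\medskip

(ii) Let $T=T_B$ and $x\in R_T$. Since $\kappa=0$, Lemma~\ref{lem:flood}(iii) gives $h_T(x)\ge\Phi(x,B)-o(1)$. Since $h_T=U+o(1)$ on $B$, Lemma~\ref{lem:flood}(i) gives $h_T(x)\le\Phi(x,B)+o(1)$. It remains to sum over $x\in R_T$ and to use~\eqref{eq:Xi}.

\medskip

(iii) Fix values of $\xi_0,\dots,\xi_k$ whose probability has a positive limit, and call $\mathcal H$ the corresponding event. On $\mathcal H\cap\Omega_\beta$, the energy does not exceed $H_k$ during $[\tau_k,\tau_{k+1}]$, by~\eqref{eq:ceiling}. It reaches $H_k$ by definition of $H_k$. The path therefore visits $s$, and $\xi_{k+1}=s$ if $s\notin D_k$.

Suppose that $s\in D_k$, and put $y=\xi_{k+1}$ and $y'=X_{\tau_{k+1}-1}$. Then $U(y)<H_k$. If $y'\ne s$, the neighbors $y$ and $y'$ belong to the same component $W'$ of $\{U<H_k\}$. This well does not contain $\xi_k$, because $\Phi(\xi_k,y)\ge H_k$. Since $y'\in D_k$, it has been left by time $\tau_k$. Lemma~\ref{lem:flood}(ii) then gives $y\in D_k$, a contradiction.

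So, on $\mathcal H\cap\Omega_\beta$, the state $\xi_{k+1}$ is reached by a jump from $s$ to a state $y\notin D_k$ with $U(y)<U(s)$. For each such $y$, $P_n(s,y)=Q(s,y)$ as long as $y$ is unvisited. Hence
\[
\PP\big(\mathcal H,\ X_{\tau_{k+1}-1}=s,\ \xi_{k+1}=y\big)=Q(s,y)\sum_{n\ge0}\PP\big(\mathcal H,\ \tau_k\le n<\tau_{k+1},\ X_n=s\big).
\]
The series does not depend on $y$, and the left-hand sides add up to $\PP(\mathcal H)+o(1)$. The rule in (iii) is thus well defined, and it gives the limit of the conditional law of $\xi_{k+1}$. An induction on $k$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:law}}

Take $A=\vs+1$ and introduce the increasing clock
\[
t_n=g^{-1}\big(\Xi_n\e^{-\beta\vs}\big)^{1/p}\quad(\alpha<1),\qquad t_n=n\,\e^{-\beta\kappa\vs}\quad(\alpha=1),
\]
with $t_\infty=\infty$. For $\alpha<1$, set $G(t)=t$. In both cases $G$ is an increasing homeomorphism of $[0,\infty)$. With $T=T_B$, we shall prove that
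\begin{equation}\label{eq:exp}
KG(t_T)\text{ converges in law to a standard exponential variable.}
\end{equation}
Let $\nu_n=\#\{k\le n:X_k\notin W\}$. The following lemma identifies the cumulated exit rate.

\begin{lemma}\label{lem:rate}
Assume A1, and also A2 if $\alpha=1$. Fix $\bar t>0$, and call $n$ admissible if $t_n\le\bar t$ and $\nu_n\le\ln\beta$. On $\Omega_\beta$, for all admissible $n$, $x\in W$ and $z\notin W$,
\begin{equation}\label{eq:three}
\tilde\theta_n(z)=1+O(\delta^4),\quad E_n(x)=o(\e^{\beta H}),\quad \e^{-\beta H}\sum_{k=0}^nE_k(x)\un_{\{X_k=x\}}=G(t_n)+o(1).
\end{equation}
\end{lemma}

\emph{Localization.} Fix $t>0$ and take $\bar t=t+1$. Let $\zeta$ be the first time $n$ at which one of the following occurs:
\begin{enumerate}[\quad(1)]
\item $X_n\in B$;
\item $t_n>t$ and $X_n\in W$;
\item $\nu_n>\ln\beta$;
\item $U(X_n)>H$, or $n$ is admissible and~\eqref{eq:three} fails, with the deterministic error bounds provided by Lemma~\ref{lem:rate}.
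\end{enumerate}
This is a stopping time, and it occurs at most $\ln\beta+1$ steps after $t_n$ first exceeds $t$. As long as $t_n$ is bounded, it moves by $o(1)$ in $O(\ln\beta)$ steps. This is clear for $\alpha=1$. For $\alpha<1$, use $t_{n_0}=o(1)$ and $\gamma_{n_0}\ln\beta=o(1)$. Thus $t_\zeta\le t+o(1)$, and~\eqref{eq:three} holds surely at all times $n<\zeta$. By Lemma~\ref{lem:rate} and~\eqref{eq:ceiling}, case (4) does not occur at time $\zeta$ on $\Omega_\beta$.

\emph{Jumps out of $W$.} If $x\in W$ and $z\notin W$ are neighbors, then $U(z)\ge H$. For $n<\zeta$, \eqref{eq:three} shows that $P_n(x,z)=(1+o(1))Q(x,z)E_n(x)\e^{-\beta U(z)}$. Consequently,
\begin{equation}\label{eq:out}
\sum_{n<\zeta}\un_{\{X_n=x\}}P_n(x,z)=Q(x,z)\un_{\{U(z)=H\}}\,G(t_\zeta)+o(1).
\end{equation}
In particular, the expected number of exits from $W$ up to time $\zeta$ is bounded.

\emph{Excursions.} Suppose that $n<\zeta$ and $X_n=z\notin W$. Then $z\notin B$ and $U(z)\le H$, so $U(z)=H$ by A1. By~\eqref{eq:three},
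\begin{equation}\label{eq:saddle}
P_n(z,y)=Q(z,y)\un_{\{U(y)\le H\}}+O(\delta^4),\qquad y\ne z .
\end{equation}
The state $z$ has been reached from $W$ through $\{U=H\}$, so a path of length at most $d$ leads back to $W$ through this set. With conditional probability bounded below, the chain therefore returns to $W$ or is stopped within $d$ steps. Each excursion has bounded mean length, and $\EE\nu_\zeta=O(1)$. By Markov's inequality, case (3) occurs at time $\zeta$ with probability $o(1)$.

\emph{Identification of the limit.} Let $u:\X\to[0,1]$ be a minimizer in~\eqref{eq:K}. It satisfies
\[
\sum_{y:\,U(y)\le H}Q(z,y)\big(u(y)-u(z)\big)=0\qquad\text{if }U(z)=H,\ z\notin B,
\]
and a summation by parts gives $K=\sum_{x\in W}\sum_{z:\,U(z)=H}Q(x,z)u(z)$. Since $\zeta$ is bounded and $u(x_0)=0$,
\[
\EE u(X_\zeta)=\EE\sum_{n<\zeta}\sum_yP_n(X_n,y)\big(u(y)-u(X_n)\big).
\]
By~\eqref{eq:out}, the times spent in $W$ contribute $K\,\EE G(t_\zeta)+o(1)$. By~\eqref{eq:saddle}, the other times contribute $O(\delta^4\ln\beta)$. With probability $1-o(1)$, neither (3) nor (4) occurs at time $\zeta$. In that case $u(X_\zeta)=\un_{\{\zeta=T\}}$ and $t_\zeta=t_T\wedge t+o(1)$. Moreover, $t_T\le t$ then implies $\zeta=T$, which implies $t_T\le t+o(1)$. Hence
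\[
\PP(t_T\le t)-o(1)\le K\,\EE G(t_T\wedge t)\le\PP\big(t_T\le t+o(1)\big)+o(1).
\]
Let $Z$ be a subsequential limit in law of $KG(t_T)$ in $[0,\infty]$. At every $s>0$ which is not an atom of $Z$,
\[
\PP(Z\le s)=\EE(Z\wedge s)=\int_0^s\PP(Z>s')\,ds' .
\]
By right-continuity this holds for all $s\ge0$. Thus $\PP(Z>s)=\e^{-s}$, which proves~\eqref{eq:exp}.

Statement (ii) is a rewriting of~\eqref{eq:exp}. For (i), let $n=\lfloor\ns+\frac pg(\ln g+s)\rfloor$. Since $g\ns\sim(1-\alpha)\beta\vs$, we have $\ln(1+\gamma_k)=g(1+O(g+\beta^{-1}\ln\beta))$ for $k$ between $n$ and $\ns$. Therefore $\ln\Xi_n-\beta\vs=p(\ln g+s)+o(1)$, that is, $t_n\to\e^s$. As $\{T>n\}=\{t_T>t_n\}$, (i) follows. \qed

\subsection{Proofs of the auxiliary lemmas}\label{sec:tech}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Property (a) fails with probability at most $n_0\Xi_{n_0}\e^{-c\beta}=o(1)$. Fix a window and two neighbors, and regard $J$ and $\widehat J$ as processes in $n$. The increments of $J$ are Bernoulli variables whose conditional means are the increments of $\widehat J$. Since $\e^{\pm\delta}-1\le\pm\delta+\delta^2$, the processes $\exp(\pm\delta(J-\widehat J)-\delta^2\widehat J)$ are supermartingales. By the maximal inequality, (b) fails in this window with probability at most $2\e^{-1/\delta}$. Since $\widehat J$ is predictable, the expected number of jumps of $J$ made while $\widehat J<\beta^{-2}$ is at most $\beta^{-2}$. This bounds the probability that (c) fails. A union bound over the $O(\beta^{6/5})$ windows gives $\PP(\Omega_\beta)\to1$.

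Fix a slot and define the symmetric weights
\[
w(x,y)=\frac{Q(x,y)}{\gamma_m\,(E_m(x)\vee E_m(y))},\qquad x\neq y .
\]
By~\eqref{eq:update}, $\Delta(x)$ is $(1+O(\delta))\gamma_mE_m(x)$ times the number of visits to $x$ in $(m,n]$. This number differs by at most one from the number of visits in $[m,n)$. So, by~\eqref{eq:kernel},
\begin{equation}\label{eq:comp}
\widehat J(x,y)=(1+O(\delta))\,w(x,y)\big(\Delta(x)+O(\gamma_mE_m(x))\big).
\end{equation}
Since $w(x,y)\gamma_mE_m(x)\le1$, property (b) gives a constant $C_0>0$ such that
\begin{equation}\label{eq:J}
|J(x,y)-w(x,y)\Delta(x)|\le C_0\delta\,w(x,y)\Delta(x)+C_0\delta^{-2}.
\end{equation}

Let $\rho=1+4C_0\delta$, and let $x,y$ be neighbors with $\Delta(x)>\rho^d\Delta(y)$. Order the values of $\Delta$ lying between $\Delta(y)$ and $\Delta(x)$. There are at most $d$ of them, so one exceeds $\rho$ times the preceding one. Hence there is a set $D$, containing $x$ but not $y$, such that $\Delta(x')>\rho\Delta(y')$ for all $x'\in D$ and $y'\notin D$. The numbers of exits from $D$ and of entrances into $D$ differ by at most one. By~\eqref{eq:J},
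\[
1\ge\sum_{x'\in D,\,y'\notin D}\big(J(x',y')-J(y',x')\big)
\ge\Big(1-C_0\delta-\frac{1+C_0\delta}{\rho}\Big)\sum_{x'\in D,\,y'\notin D}w(x',y')\Delta(x')-C\delta^{-2},
\]
where the sums run over neighbors. The factor in front of the last sum is at least $C_0\delta$ for large $\beta$. Keeping only the term $(x,y)$, we find $w(x,y)\Delta(x)\le C\delta^{-3}$. Thus all neighbors satisfy
\[
\Delta(x)\le\rho^d\Delta(y)+C\delta^{-3}\gamma_m\big(E_m(x)\vee E_m(y)\big).
\]
Iterating along a self-avoiding path which realizes $\Phi_m(x,y)$ gives~\eqref{eq:balance}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flood}]
(i) Let $x,y$ be neighbors. Call the window starting at $m$ steep if $h_m(x)\ge h_m(y)+\beta^{-1/2}$. In such a window $\Phi_m(x,y)=h_m(x)$, and~\eqref{eq:balance} shows that $\beta h(x)$ increases by at most
\[
\Delta(x)/E_m(x)\le C\delta\e^{-\sqrt\beta}+C\delta^{-3}\gamma_m\le C\delta^2 .
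\]
All the steep windows together therefore add $O(\delta)$ to $h(x)$. If $m$ is the start of the last non-steep window beginning before $n$, then $h_n(x)\le h_m(x)+o(1)\le h_n(y)+o(1)$. If there is no such window, then $h_n(x)\le U(x)+o(1)$. In both cases,
\[
h_n(x)\le U(x)\vee h_n(y)+o(1).
\]
For general $x,y$, iterate this inequality along a self-avoiding path realizing $\Phi(x,y)$, starting from $y$. On the whole path, $h_n\le\Phi(x,y)\vee h_n(y)+o(1)$, which proves (i).

(ii) Let $x=X_k$, $z=X_{k+1}$ and $y\in W'$. Then $U(z)\ge\Phi(x,y)+c$, and $k\ge n_0$ by (a). Consider the slot $(m,k+1)$ with $m\le k$. By (c), \eqref{eq:comp} and~\eqref{eq:balance},
\[
\beta^{-2}\e^{\beta U(z)}\le C\frac{\Delta(x)}{\gamma_m}+CE_m(x)\le C\frac{\Delta(y)}{\gamma_m}+C\delta^{-3}\e^{\beta\Phi_m(x,y)} .
\]
If $y\notin R_k$, then $\Delta(y)=0$ and $h_m(y)=U(y)$. By (i), $U(z)\le\Phi(x,y)+o(1)$, which is impossible. So $W'\subset R_k$. In general, $\Delta(y)\le C\delta E_m(y)$, \eqref{eq:gamma} and (i) give
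\[
U(z)\le\Phi(x,y)\vee\big(h_m(y)+\kappa v_m\big)+o(1).
\]
Since $U(z)\ge\Phi(x,y)+c$, it follows that $U(z)\le h_k(y)+\kappa v_k+o(1)$.

(iii) There is nothing to prove if $\Phi(y,X_n)=U(y)$. Otherwise, $\{y':\Phi(y,y')<\Phi(y,X_n)\}$ is a well containing $y$ but not $X_n$. The chain has left it by time $n$, towards a state of energy at least $\Phi(y,X_n)$, and (ii) applies.

(iv) If $\Delta(x)>0$, then $x$ is visited during the slot. By (iii) and (i),
\[
\Phi_m(x,y)\le h_m(y)+\kappa v_m+o(1).
\]
By~\eqref{eq:gamma}, both terms on the right-hand side of~\eqref{eq:balance} are then at most $\e^{\beta(h_m(y)+o(1))}$. For the second statement, note that $h=h_\sigma+o(1)$ from time $\sigma$ to the first $n_j\ge\sigma$, and sum the first statement over the subsequent windows, up to time $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
The admissible times form an initial interval, on which $v_n\le\vs+o(1)$. By (a), the chain stays in $W$ up to time $n_0$. Hence $\prod_{z\notin W}\tilde\theta_n(z)\le(1+\gamma_{n_0})^{\ln\beta}=1+O(\delta^4)$. This is the first estimate in~\eqref{eq:three}, and it shows that
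\begin{equation}\label{eq:prod}
\prod_{x\in W}\tilde\theta_n(x)=\Xi_n\big(1+O(\delta^4)\big).
\end{equation}
The term $k=0$ in the last estimate of~\eqref{eq:three} is negligible. For the other terms, \eqref{eq:update} gives the identity
\begin{equation}\label{eq:abel}
\sum_{k=1}^nE_k(x)\un_{\{X_k=x\}}=\sum_{k=1}^n\Big(1+\frac1{\gamma_k}\Big)\big(E_k(x)-E_{k-1}(x)\big).
\end{equation}
It therefore suffices to determine $E_n$ on $W$.

\medskip

\emph{The case $\alpha<1$.} Let $M_n$ and $L_n$ be the arithmetic and geometric means of $E_n$ over $W$, and let $Y_n=M_n-L_n\ge0$. By~\eqref{eq:prod},
\[
L_n=g\,\e^{\beta H}t_n\,(1+o(1)).
\]
Consider a slot $(m,n)$ with $n$ admissible. The geometric mean is superadditive, so that
\[
\min_W\Delta\le L_n-L_m\le C\delta L_m .
\]
Since $W$ is connected, $\e^{\beta\Phi_m(x,y)}\le pM_m$ for $x,y\in W$. Apply~\eqref{eq:balance} with $y$ minimizing $\Delta$ on $W$, and average over $x\in W$. This gives $M_n-M_m\le(1+C\delta)(L_n-L_m)+C\delta^2M_m$, and hence
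\[
Y_n\le(1+C\delta^2)Y_m+C\delta^2L_m .
\]
By~\eqref{eq:prod}, each complete admissible window multiplies $L$ by at least $\e^{\delta/(2p)}$. Iterating over the $O(\beta/\delta)$ windows, we get for admissible $n\ge n_0$
\[
Y_n\le\e^{O(\beta\delta)}Y_{n_0}+C\delta^2L_n\sum_{i\ge0}(1+C\delta^2)^i\e^{-i\delta/(2p)}
\le\e^{\beta(\max_WU+o(1))}+C\delta L_n .
\]
The final bound is also true for $n\le n_0$. It is $o(g\e^{\beta H})$, because $\max_WU<H$ and $1/g$ is polynomial in $\beta$. So the numbers $E_n(x)/(g\e^{\beta H})$, $x\in W$, are bounded, and their arithmetic and geometric means both equal $t_n+o(1)$. By compactness and the equality case of the inequality between the two means,
\begin{equation}\label{eq:flat}
E_n(x)=g\,\e^{\beta H}\big(t_n+o(1)\big),\qquad x\in W .
\end{equation}
As $g\to0$, this gives the second estimate in~\eqref{eq:three}.

Since $t_{\ns}\ge1/g$, admissible times are smaller than $\ns$. Let $n'=\lfloor(1-\beta^{-1/2})\ns\rfloor$. Then $\ln(\Xi_{\ns}/\Xi_{n'})\ge c\sqrt\beta$, so $t_{n'}=o(1)$. In~\eqref{eq:abel}, the terms with $k\le n'$ contribute at most $(1+1/g)E_{n\wedge n'}(x)=o(\e^{\beta H})$. In the other terms, $1+1/\gamma_k=(1+o(1))/g$. The third estimate now follows from~\eqref{eq:flat}.

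\medskip

\emph{The case $\alpha=1$.} By A2, $x_0$ minimizes $U$ on $W$. For $v\ge0$, let $\lambda(v)\ge U(x_0)$ solve $\sum_W(\lambda-U)_+=v$. The function $\lambda$ is strictly increasing and Lipschitz, and $\lambda(\vs)=\ell$. By Lemma~\ref{lem:flood}(i) and A2, for $x\in W$,
\[
h_n(x_0)-o(1)\le h_n(x)\le U(x)\vee h_n(x_0)+o(1).
\]
The first inequality implies $v_n\geq\sum_W(h_n(x_0)-U)_+-o(1)$, that is, $h_n(x_0)\le\lambda(v_n)+o(1)$. The second one then shows that, at admissible times,
\[
h_n\le H'+o(1)\ \text{ on }W,\qquad H':=\ell\vee\max_WU<H .
\]
This gives the second estimate in~\eqref{eq:three}.

Put $S_n(x)=E_n(x)-\e^{\beta U(x)}$. Choose $\eta\in(0,\vs)$ with $\kappa\eta<H-H'$, and let $k$ be the first $n_j$ with $v_{n_j}\ge\vs-\eta$. By (a), $S_{n_0}(x)\le\e^{\beta(U(x_0)+o(1))}$. Lemma~\ref{lem:flood}(iv) with $y=x_0$ then gives
\[
S_n(x)\le\e^{\beta(\lambda(\vs-\eta)+o(1))}=o(\e^{\beta\ell}),\qquad n\le k .
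\]
In the later admissible slots, for $x,y\in W$, the last term of~\eqref{eq:balance} is at most $\e^{\beta(H'-\kappa\vs+\kappa\eta+o(1))}$, and $H'-\kappa\vs+\kappa\eta<\ell$. Summing over the windows and setting $\psi_n(x)=\e^{-\beta\ell}S_n(x)$, we obtain
\begin{equation}\label{eq:psi}
\psi_n(x)\le(1+C\delta)\psi_n(y)+o(1),\qquad x,y\in W .
\end{equation}
Divide~\eqref{eq:prod} by $\e^{\beta\vs}$. By~\eqref{eq:vstar} and~\eqref{eq:Xi},
\[
\prod_{x\in W,\ U(x)<\ell}\big(\psi_n(x)+\e^{-\beta(\ell-U(x))}\big)\prod_{x\in W,\ U(x)\ge\ell}\big(1+\psi_n(x)\e^{-\beta(U(x)-\ell)}\big)=\frac{t_n^{\gs}}{\Gamma(1+\gs)}+o(1).
\]
Since $p\ge1$, $\min_W\psi_n$ is bounded. By~\eqref{eq:psi}, all the $\psi_n(x)$ are bounded and differ by $o(1)$. The left-hand side is therefore $\psi_n(x)^p(1+\psi_n(x))^r+o(1)$ for any $x\in W$, so that $\psi_n(x)=\psi(t_n)+o(1)$. Finally, a summation by parts turns~\eqref{eq:abel} into
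\[
\Big(1+\frac n{\gs}\Big)S_n(x)-\frac1{\gs}\sum_{i<n}S_i(x)
=\frac{\e^{\beta H}}{\gs}\Big(t_n\psi(t_n)-\int_0^{t_n}\psi(s)\,ds+o(1)\Big),
\]
where we used $\ell+\kappa\vs=H$. This is the third estimate in~\eqref{eq:three}.
\end{proof}

\section{Discussion of the later crossings}\label{sec:later}

Proposition~\ref{prop:fill} still applies once every state has been visited. It therefore gives a proof for the time $T_{3\to1}$ which the three-state chain needs to return from $3$ to $1$. This time is discussed formally in~\cite[Section~6]{FJKLS}.

At time $T_{1\to3}$, the biased energy converges to $(V,1,0)$ with $V=1/(1+\kappa)$. Apply the proposition with $\sigma=T_{1\to3}$ and $B=\{1\}$. Equation~\eqref{eq:fill} becomes $v=V+1-\kappa v$, so $v=(1+V)/(1+\kappa)$. For $\alpha=1$, this gives
\[
\frac{\ln T_{3\to1}}{|\ln\eps|}\to\frac{1+2\gs}{(1+\gs)^2}\quad\text{in probability},
\]
which is the exponent predicted in~\cite{FJKLS}. For $\alpha<1$, we have $v=2$ and
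\[
\frac{T_{3\to1}}{T_{1\to3}}\to2^{1/(1-\alpha)}-1\quad\text{in probability}.
\]
The factor $2^{1/(1-\alpha)}$ proposed in~\cite{FJKLS} for $T_{3\to1}$ is thus the one for the round trip $T_{1\to3}+T_{3\to1}$.

After the round trip, the limiting biased energy is at least $1-\kappa v$ everywhere, so it is a fixed point of $\mathcal F_{\X,1}$. Any fixed number of further crossings therefore takes a time $o(|\ln\eps|^{1/(1-\alpha)})$ in probability if $\alpha<1$, and leaves the exponent of the total elapsed time unchanged if $\alpha=1$.

\end{document}
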